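# Distribution-Free Regularization for Posterior-Sampling GANs: 2B+2 Samples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior sampler for image recovery should at least reproduce the posterior mean and covariance. Bendel, Ahmad, and Schniter proved that their rcGAN regularizer does so when both the true and the generated pixels are conditionally independent and Gaussian. We remove these assumptions. Our regularizer, like theirs, depends only on the errors of $P$ generated samples, but it has no weight to tune. With $P=2B+2$, its minimizers have the exact posterior mean and the exact posterior covariance on blocks of $B$ pixels, for any nondegenerate posterior with finite second moments and any generator with bounded block densities. A single block gives the full covariance. We prove that this sample count is optimal for every $B$: no function of $2B+1$ errors has the same property. We also show that the full covariance of an arbitrary posterior can be recovered with two samples if the generator is Gaussian, and with four if its covariance has a known bound.

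## 1 Introduction

In image recovery, measurements $y$ leave the image $x\in\mathbb R^N$ uncertain, and that uncertainty is described by the posterior. A conditional GAN (cGAN) produces approximate posterior samples $\hat x=G_\theta(z,y)$ in one forward pass [3]. Its training data contain one image per measurement, however, and this makes the spread of the samples hard to learn.

Bendel, Ahmad, and Schniter [1] address the difficulty with an $\ell_1$ loss and a standard-deviation (SD) reward. Their main theorem gives the correct mean and covariance when the true and generated pixels are independent Gaussians given $y$. For other distributions they tune the reward weight on validation data. Their later pcaGAN [2] also targets several principal components, using plug-in approximations and nominally ten samples per component.

Forecast evaluation offers other losses, each with a restriction.

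- The energy score [4], used to train generators in [5], identifies the posterior if the generator can represent it. The recent coverage loss of [6] also aims at the whole posterior. Such guarantees do not determine the moments of a generator whose shape is wrong.
- The Dawid–Sebastiani score [7] identifies the first two moments, but needs the generator's exact moments as input. Its unbiased sample versions [8, 9] assume a Gaussian generator and need $P\ge N+3$ samples.
- The kernel score [4] with kernel $(1+x^\top x')^2$ matches two moments using two samples (see also [10]). Unlike the losses of [1, 7, 8, 9] and the energy score, it is not a function of the errors $\hat x_i-x$. Adding a common background to the true and generated images can change the relative weight of mean and covariance errors by an arbitrarily large factor.

We ask whether a loss that sees only the errors can guarantee the correct moments without knowing the shape of either distribution. We determine exactly when it can. For covariance blocks of size $B$, the required number of samples is $2B+2$. Thus four samples suffice in the pixelwise setting of [1], and $2N+2$ suffice for the full covariance. Neither number can be lowered. To our knowledge, both the regularizer and the lower bound are new. For Gaussian generators, we also reduce the $N+3$ samples of [9] to two.

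## 2 Problem formulation and background

Let $\hat x_i=G_\theta(z_i,y)$, where the codes $z_i$ are i.i.d. and independent of $(x,y)$. Given $y$, write $(\mu_0,\Sigma_0)$ for the mean and covariance of $x$, write $(\mu,\Sigma)$ for those of $\hat x_i$, and set $\delta=\mu-\mu_0$. We assume throughout that these moments are finite and that $\Sigma_0\succ0$.

With $\hat x_{(P)}$ denoting the average of $P\ge2$ samples, the regularizer of [1] with its Gaussian weight is

$$
\mathbb E\|x-\hat x_{(P)}\|_1-\frac{1}{P\sqrt{P^2-1}}\sum_{i=1}^P\mathbb E\|\hat x_i-\hat x_{(P)}\|_1. \tag{1}
$$

By [1, Proposition 3.1], its minimizers have $\mu=\mu_0$ and $\Sigma=\Sigma_0$, provided that $\theta$ completely controls these moments and that $x$ and $\hat x_i$ have independent Gaussian entries given $y$.

We consider all regularizers of the form

$$
\mathcal L(\theta)=\mathbb E\,\rho(\hat x_1-x,\dots,\hat x_P-x), \tag{2}
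$$

where $\rho$ is Borel and locally integrable. This class contains (1). Local integrability is necessary for (2) to be finite on all smooth, compactly supported densities. We write $L(p,q)$ for the expectation of $\rho$ when $x\sim p$ and $\hat x_i\sim q$ are independent.

Fix a partition of the pixels into blocks $J$, and let $B$ be the largest block size. The generated law *matches* the posterior if

$$
\mu=\mu_0\qquad\text{and}\qquad\Sigma_J=\Sigma_{0,J}\ \text{ for every block }J, \tag{3}
$$

where the subscript selects a diagonal block. For a single block, (3) gives $\Sigma=\Sigma_0$. It does so for singleton blocks too if the pixels are independent, as in [1].

An *affine image* of a law is its image under $x\mapsto Ax+b$, with $A$ invertible and block diagonal. We say that $\theta$ has *complete control* if the following holds. For every generator in the family and every measurable choice of a target mean and positive definite covariance blocks, some generator in the family attains the target and has conditional laws that are affine images of the original ones. An unrestricted $y$-dependent affine output layer provides such control. For independent Gaussian pixels, this is the hypothesis of [1].

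Finally, $\rho$ is *exact* for a pair $(p,q)$ if every affine image of $q$ that matches $p$ has strictly smaller loss $L(p,\cdot)$ than every affine image that does not. Exactness is necessary for the conclusion of [1] to hold under every parameterization with complete control. Indeed, any two images violating it belong to a family containing exactly one image for each value of the moments, and in that family the matching image is not the unique minimizer.

## 3 Proposed method

### 3.1 Proposed regularization: squared error volume over sample spread

For a block $J$ of size $n$, use the first $n$ samples to form the error determinant

$$
V_J=\det\big[(\hat x_1-x)_J,\dots,(\hat x_n-x)_J\big].
$$

Use the other samples, with average $\bar x$, to form the scatter matrix

$$
S_J=\sum_{i=n+1}^P(\hat x_i-\bar x)_J(\hat x_i-\bar x)_J^\top .
$$

The proposed regularizer is (2) with

$$
\rho_{\rm vol}=\sum_J\frac{V_J^2}{(\det S_J)^{|J|/(|J|+1)}}, \tag{4}
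$$

where a term is set to zero if $S_J$ is singular. For singleton blocks and $P=4$, it divides the squared error of one sample by the SD of three others, pixel by pixel and up to a constant.

**Theorem 3.1.** *Let $P\ge2B+2$, and suppose that each generated block has a bounded density given $y$. Then, for every posterior,*

$$
\mathbb E\{\rho_{\rm vol}\mid y\}=\sum_J c_J\,(\det\Sigma_{0,J})^{1/(|J|+1)}R_J, \tag{5}
$$

*where $c_J\in(0,\infty)$ depends only on the generated law and is the same for all its affine images, and*

$$
R_J=\frac{1+\delta_J^\top\Sigma_J^{-1}\delta_J+\operatorname{tr}(\Sigma_J^{-1}\Sigma_{0,J})}{(|J|+1)\det(\Sigma_J^{-1}\Sigma_{0,J})^{1/(|J|+1)}}\ \ge\ 1 .
$$

*All $R_J$ equal one if and only if (3) holds. In particular, $\rho_{\rm vol}$ is exact. If $\theta$ has complete control, every minimizer of $\mathcal L(\theta)$ with finite value satisfies (3) for almost every $y$.*

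Appendix A gives the proof. The posterior may be skewed, multimodal, discrete, or dependent across pixels, and the generator need not be able to represent it. The parameters may also change the generator's shape.

The numerator and denominator in (4) use separate samples, so the unknown shape enters only through the factor $c_J$. For a single pixel with true and generated SDs $\sigma_0$ and $\sigma$,

$$
R_J=1+\frac{(\mu-\mu_0)^2+(\sigma-\sigma_0)^2}{2\sigma\sigma_0}.
$$

Two ingredients have precedents. The relation between squared simplex volumes, generalized variance, and Mahalanobis distance goes back to Wilks and is developed by Pronzato, Wynn, and Zhigljavsky [11]. Division of an error by the forecast spread appears in [7, 12].

**Why not fewer samples, or a better reward?** The split of the samples in (4) may look wasteful. One might also hope to repair (1) by changing its reward. Neither change can succeed.

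**Theorem 3.2.** *Suppose that a regularizer of the form (2) is exact for all pairs of smooth, compactly supported densities. Then:*

*(a) $P\ge2B+2$.*

*(b) The loss $\rho(\hat x_1-x,\dots,\hat x_P-x)$ is not Lipschitz in $x$ uniformly over the generated samples.*

*Both conclusions hold even if exactness is required only for laws with independent blocks.*

Appendix B gives the proof. Part (a) assumes no continuity, homogeneity, or rotational symmetry of $\rho$. Part (b) excludes (1), with any $P$ and any weight, as well as the energy score.

The proof begins from the fact that a $P$-sample expectation is a polynomial of degree $P$ in the sampling law. Frongillo, Kimpara, and Waggoner [13] use this fact to count the samples needed for a given divergence on a finite set. Here the divergence is not given, and it may depend on the generator's shape. We show that exactness makes the expected loss quadratic in $x$, with a curvature that decreases as the generator spreads out. We then show that degree $2B+1$ permits no such decrease.

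### 3.2 Full covariance with a constant number of samples

For large images, $2N+2$ samples are too many. By Theorem 3.2, using fewer requires an extra assumption. We give two that suffice, both concerning the generator. In this subsection there is a single block.

The first keeps only one of the four distributional assumptions of [1], namely that the generator is Gaussian. Put $d=\hat x_1-\hat x_2$ and $e=x-\hat x_{(2)}$, and define

$$
\rho_2=\|d\|_2^{-2/3}\Big(\|e\|_2^2-\frac23\,\frac{(d^\top e)^2}{\|d\|_2^2}\Big). \tag{6}
$$

**Proposition 3.3.** *Suppose that the generator is Gaussian given $y$, with any covariance $\Sigma\succ0$. For every posterior, $\mathbb E\{\rho_2\mid y\}$ is uniquely minimized at $(\mu,\Sigma)=(\mu_0,\Sigma_0)$.*

The second assumption is a bound on the scale. Put $d'=\hat x_3-\hat x_4$, and define

$$
\rho_4=(x-\hat x_3)^\top\big(\lambda I-\tfrac12dd^\top\big)(x-\hat x_4)+\tfrac18(d^\top d')^2. \tag{7}
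$$

**Proposition 3.4.** *For every posterior and every generator,*

$$
\mathbb E\{\rho_4\mid y\}=\delta^\top(\lambda I-\Sigma)\delta+\tfrac12\|\Sigma-\Sigma_0\|_F^2+\lambda\operatorname{tr}\Sigma_0-\tfrac12\|\Sigma_0\|_F^2 .
$$

*Hence, in any family that satisfies $\Sigma\prec\lambda I$ and contains a matching law, the minimizers are exactly the matching laws.*

Appendix C proves both propositions. Each of the losses (6) and (7) costs $O(N)$ operations.

## 4 Conclusion

The moment guarantee of [1] can be obtained without Gaussianity or independence, by a loss that depends only on sample errors and needs no tuning. For covariance blocks of size $B$, this takes exactly $2B+2$ samples. A Gaussian generator or a known covariance bound reduces the number to a constant.

**Limitations.** Like the guarantee in [1], our results concern population minimizers of the regularizer alone. We do not analyze joint adversarial training and report no experiments. The loss (4) does not identify the posterior's shape, since it favors shapes with small $c_J$. It can also have infinite variance at $P=2B+2$. The density assumption may fail for blocks larger than the code dimension. Finally, the lower bound does not cover losses that use an external reference image, stopped gradients, or an unbounded random number of samples.

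---

# Supplementary Materials

## A Proof of Theorem 3.1

Fix $y$ and a block of size $n$, and drop the subscript $J$. Put $\gamma=2n/(n+1)<2$.

**The denominator is integrable.** We show that $\mathbb E(\det S)^{-\gamma/2}<\infty$. Adding a point can only increase a scatter matrix, so it suffices to treat $n+2$ points.

Let $v_i$ be $n!$ times the volume of the simplex that omits point $i$. The Cauchy–Binet formula gives $(n+2)\det S=\sum_iv_i^2$. The volume of the convex hull lies between $\max_iv_i/n!$ and $\sum_iv_i/n!$. It is therefore comparable to $\sqrt{\det S}$, with constants depending only on $n$.

We use the following theorem of Paouris and Pivovarov [14]. For independent points in $\mathbb R^n$ with densities bounded by one, the probability that their convex hull has volume at most $\alpha$ is no larger than it is for uniform points in the ball of volume one. After rescaling, we may thus assume that our points are uniform in a ball. The ball's density is bounded by a multiple of a cube's density, so it suffices to treat uniform points in $[0,1]^n$.

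Arrange these points as the rows of an $(n+2)\times n$ matrix. Then $\det S=\prod_{j=1}^nd_j^2$, where $d_j$ is the distance from column $j$ to the span of the all-ones vector and the earlier columns. That span has codimension at least two. Given the earlier columns, $d_j$ is therefore at least the length of the projection of column $j$ onto a fixed plane. This projection has a density bounded in terms of $n$ alone. Since $\gamma<2$, the conditional mean of $d_j^{-\gamma}$ is uniformly bounded. Iterated conditioning proves the claim. It also proves that $\rho_{\rm vol}$ is locally integrable.

**The expectation.** Write $\hat x_i=\mu+\Sigma^{1/2}w_i$ and $x=\mu+\Sigma^{1/2}\xi$. Then

$$
V^2=\det\Sigma\cdot\det\begin{bmatrix}1&1&\cdots&1\\ \xi&w_1&\cdots&w_n\end{bmatrix}^2 .
$$

The columns $(1,w_i)$ are independent, each with second-moment matrix $I_{n+1}$. When the squared determinant is expanded over pairs of permutations, only identical pairs have nonzero mean. Hence

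$$
\mathbb E\{V^2\mid x\}=n!\det\Sigma\,(1+\|\xi\|_2^2).
$$

Also, $\det S=\det\Sigma\det S_w$, where $S_w$ is the scatter matrix of $w_{n+1},\dots,w_P$. By independence,

$$
\mathbb E\frac{V^2}{(\det S)^{\gamma/2}}
=n!\,\mathbb E\{(\det S_w)^{-\gamma/2}\}\,(\det\Sigma)^{1/(n+1)}\big(1+\delta^\top\Sigma^{-1}\delta+\operatorname{tr}(\Sigma^{-1}\Sigma_0)\big).
$$

This is (5) with $c_J=(n+1)!\,\mathbb E(\det S_w)^{-\gamma/2}$. An invertible affine map of $\hat x_i$ changes $w_i$ by an orthogonal matrix, so it leaves $c_J$ unchanged.

**The minimizers.** Apply the arithmetic–geometric mean inequality to the number $1$ and the $n$ eigenvalues of $\Sigma^{-1}\Sigma_0$. It gives $R\ge1$, with equality exactly when $\delta=0$ and $\Sigma=\Sigma_0$.

Now let $\theta_*$ be a minimizer with finite value. Complete control supplies a generator with the same factors $c_J(y)$ and with every $R_J(y)=1$. Its loss is strictly smaller unless $\theta_*$ satisfies (3) almost surely. ∎

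## B Proof of Theorem 3.2

On every block except one of size $B$, fix the same smooth density for the posterior and the generator, independently of the other blocks. Integrating out these blocks leaves an exact regularizer of the form (2) on $\mathbb R^B$. A uniform Lipschitz bound is inherited as well. We may therefore work with a single block of size $n=B$.

### B.1 Forms and leading terms

Let $\mathcal D=C_c^\infty(\mathbb R^n)$, including signed functions. For an invertible affine map $g$, let $gq$ be the pushforward of $q\in\mathcal D$. Write $q^{(t)}$ for the pushforward under $x\mapsto tx$. Let $K_j\subset\mathcal D$ consist of the functions whose moments of order at most $j$ vanish, with $K_{-1}=\mathcal D$. Affine maps preserve each $K_j$.

A *form of degree $d$* on $K_i$ is a function

$$
f(q)=\int\kappa(x_1,\dots,x_d)\,q(x_1)\cdots q(x_d)\,dx
$$

with a symmetric, locally integrable kernel $\kappa$. Vector- and matrix-valued forms are treated entrywise. The map $g\mapsto f(gq)$ is smooth. We need two properties that a form may have.

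- Put $Tf(q)=f(q^{(2)})$. The form $f$ is *tame* if it is annihilated by a finite product of operators $T-2^l$, with integers $l\ge0$ and repetitions allowed.
- A *shear* is a group $g_t(x)=x+t\ell(x)w$, where $\ell$ is affine and $\ell(x+w)=\ell(x)$. Translations are included. The form $f$ is *shear-polynomial* if there is a $d_0$ such that $t\mapsto f(g_tq)$ is a polynomial of degree at most $d_0$ for every shear and every $q$.

Let $f\ne0$ be a form of degree $d$ on $K_i$, and let $j>i$. Let $M(q)$ list the moments of $q$ of order at most $j$, and define $gM$ by $M(gq)=gM(q)$. Choose a linear right inverse $\iota:M(K_i)\to K_i$. For $r\in K_j$, expand

$$
f(r+\iota M)=\sum_{k=0}^df_k(M;r),
$$

where $f_k$ is homogeneous of degree $k$ in $M$. Its coefficients are forms of degree $d-k$ on $K_j$. The least $k$ with $f_k\ne0$ is the *order* of $f$, and that $f_k$ is its *leading term along $K_j$*. Since $q-\iota M(q)\in K_j$,

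$$
f(r+\varepsilon q)=\varepsilon^kf_k(M(q);r)+O(\varepsilon^{k+1}). \tag{B.1}
$$

Thus $q\mapsto f(gq)$ has leading term $f_k(gM;gr)$. This expansion can be differentiated in $g$, because it is a polynomial in $\varepsilon$ with coefficients smooth in $g$.

We define tameness of a leading term by dilating both $M$ and $r$. Two observations will be used repeatedly.

**(O1)** A leading term is tame if its value at $(M^{(t)};r^{(t)})$ is always a polynomial in $t>0$ of bounded degree. It is also tame if its coefficients are tame, because $T$ multiplies each monomial in $M$ by some $2^l$ with $l\ge0$.

**(O2)** If $f_k(g_tM;g_tr)$ is a polynomial in $t$ of bounded degree for all shears and all $(M,r)$, then the coefficients of $f_k$ are shear-polynomial. To see this, substitute $g_{-t}M$, which is polynomial in $t$, for $M$.

**Lemma B.1.** *Let $\mathcal S$ be a $T$-invariant linear space of forms of degree $d$ on $K_i$. If every nonzero member has a tame leading term along $K_j$, then every member is tame.*

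*Proof.* Apply to $f$ a product that annihilates its leading term. The result belongs to $\mathcal S$ and is zero or has higher order. After at most $d+1$ repetitions it is zero. ∎

### B.2 Forms of low degree

For a unit vector $w$, use orthonormal coordinates $x=(s,\eta)$, where $s=w^\top x$ and $\eta\in\mathbb R^{n-1}$.

**Lemma B.2.** *Let $f$ have degree $d\ge1$ and kernel $\kappa$. Suppose there is an integer $e$ such that, for every $w$, the distribution $\partial_{s_1}^e\cdots\partial_{s_d}^e\kappa$ vanishes on $\{\Delta\neq0\}$ for some nonzero polynomial $\Delta(\eta_1,\dots,\eta_d)$. Then $f$ vanishes on some $K_j$.*

*Proof.* Multiply a test function by smooth cutoffs in $\eta$ that take values in $[0,1]$, are supported in $\{\Delta\ne0\}$, and tend to one almost everywhere. They commute with the $s$-derivatives. Since $\kappa$ is locally integrable, dominated convergence gives $\prod_l(w\cdot\nabla_l)^e\kappa=0$ everywhere.

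At a common complex zero of the symbols $\prod_l(w\cdot\xi_l)^e$, as $w$ varies, some $\xi_l$ is zero. By the Nullstellensatz, for large $e'$ the ideal they generate contains all monomials $\prod_l\xi_{l,a_l}^{e'}$. Therefore $\partial_1^{\alpha_1}\cdots\partial_d^{\alpha_d}\kappa=0$ whenever every $|\alpha_l|=ne'$.

The multilinear map associated with $f$ thus vanishes on the span of $\{\partial^\alpha\phi:|\alpha|=ne',\ \phi\in\mathcal D\}$. The annihilator of this span consists of the polynomials of degree below $ne'$. By Hahn–Banach, the span is dense in $K_{ne'-1}$, and separate continuity finishes the proof. ∎

**Lemma B.3.** *A shear-polynomial form of degree $d$ on $K_i$ is tame if $d\le n$. It is also tame if $d=n+1$ and it vanishes on some $K_j$.*

*Proof.* First let $1\le d\le n$. We show that $f$ vanishes on some $K_j$. Fix $w$ and put $\kappa_w=\prod_l\partial_{s_l}^{i+1}\kappa$. For an affine function $\ell$ of $\eta$, put

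$$
L_\ell=\sum_{l=1}^d\ell(\eta_l)\,\partial_{s_l}.
$$

For $\phi\in\mathcal D$ we have $\partial_s^{i+1}\phi\in K_i$, and shears in direction $w$ commute with $\partial_s$. Differentiating $f(g_t\partial_s^{i+1}\phi)$ shows that $L_\ell^{d_0+1}\kappa_w$ annihilates every $\phi^{\otimes d}$. This distribution is symmetric, so it is zero.

The operators $L_\ell$ are linear in $\ell$, and they commute with each other and with functions of $\eta$. By polarization, any product of $d_0+1$ of them annihilates $\kappa_w$.

Since $d\le n$, we can choose distinct $\ell_1,\dots,\ell_d$ from the constant $1$ and the coordinates of $\eta$. Then $\Delta=\det[\ell_a(\eta_l)]$ is a nonzero polynomial. By Cramer's rule, $\Delta\partial_{s_1}$ is a combination of the $L_{\ell_a}$ with coefficients polynomial in $\eta$. Hence $\Delta^{d_0+1}\partial_{s_1}^{d_0+1}\kappa_w=0$, and Lemma B.2 applies.

We now induct on $d\le n+1$. Constants are tame. For $d\ge1$, the form vanishes on some $K_j$ with $j>i$. Consider the $T$-invariant space of all shear-polynomial forms of degree $d$ on $K_i$ that vanish on $K_j$. Each nonzero member has positive order, so the coefficients of its leading term have degree at most $d-1\le n$. They are shear-polynomial by (B.1) and (O2), and hence tame by induction. Now apply (O1) and Lemma B.1. ∎

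**Lemma B.4.** *Let $U$ be a shear-polynomial form of degree $n+1$ on $K_2$. Suppose that, for some $\gamma\ge1$, we have $U(Ar)=(\det A)^{-\gamma}U(r)$ whenever $\det A>0$. Then $U=0$.*

*Proof.* Let $\kappa$ be its kernel, and fix $w$. For a test function $\phi$ on $(\mathbb R^n)^{n+1}$, put $\psi=\prod_l\partial_{s_l}^3\phi$ and

$$
I(t,\ell)=\int\kappa\big((ts_l+\ell(\eta_l),\eta_l)_{l=1}^{n+1}\big)\,\psi(s,\eta)\,ds\,d\eta .
$$

Here $t>0$, and $\ell$ ranges over the $n$-dimensional space of affine functions of $\eta$. Then $I(t,\cdot)$ is a polynomial of degree at most $d_0$, and $I(t,0)=t^{-\gamma}I(1,0)$. For $\phi=\phi_0^{\otimes(n+1)}$, these facts are the hypotheses applied to $\partial_s^3\phi_0\in K_2$ and its images. Symmetry, polarization, and density extend them to every $\phi$.

By equivalence of norms on polynomials of bounded degree,

$$
|I(t,0)|\le C\int_{\|\ell\|\le1}|I(t,\ell)|\,d\ell .
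$$

Let $\Delta=\det[(1,\eta_l)]_{l\le n}$, and suppose that $\phi$ is supported in $\{\Delta\ne0\}$. Holding $\eta$ and $s_1,\dots,s_n$ fixed, change variables from $(\ell,s_{n+1})$ to $\zeta_l=ts_l+\ell(\eta_l)$, for $l\le n+1$. The Jacobian is $t|\Delta|$, and $|\Delta|$ is bounded below on the support. For $t\le1$, we obtain

$$
|I(t,0)|\le\frac{C'}t\int_{\Gamma_t}|\kappa(\zeta,\eta)|\,d\zeta\,d\eta .
$$

The sets $\Gamma_t$ lie in a fixed compact set. For each $\eta$, their sections lie within $O(t)$ of the hyperplane of vectors $(\ell(\eta_l))_{l\le n+1}$. Their measure therefore tends to zero, and local integrability gives $I(t,0)=o(1/t)$ as $t\to0$. Since $\gamma\ge1$, it follows that $I(1,0)=0$.

Lemma B.2 shows that $U$ vanishes on some $K_j$, so $U$ is tame by Lemma B.3. But $TU=2^{-n\gamma}U$, which forces $U=0$. ∎

### B.3 Consequences of exactness

From now on, $M(q)=(m,b,C)=(\int q,\int xq,\int xx^\top q)$. For a pair $H=(a,W)$ consisting of a vector and a symmetric matrix, put

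$$
\langle H,M\rangle=2a^\top b+\operatorname{tr}(WC).
$$

For a matrix $Z$, let $D_Zf(q)=\frac{d}{dt}f(e^{tZ}q)|_{t=0}$. In particular, $D_ZM=(0,Zb,ZC+CZ^\top)$.

**Lemma B.5.** *An exact regularizer gives forms $H=(a,W)$ of degree $P$ on $\mathcal D$ such that $W$ is not tame and:*

- **(C1)** *$W$ is translation invariant, and $Wb+ma=0$.*
- **(C2)** *$\langle D_ZH,D_YM\rangle=\langle D_YH,D_ZM\rangle$ for all matrices $Y,Z$.*
- **(C3)** *$\langle D_ZH,M\rangle=0$ for all $Z$ whenever $m=0$.*

*Proof.* The function $F(q,x)=\int\rho(e_1,\dots,e_P)\prod_lq(x+e_l)\,de$ is smooth in $x$ and is a form in $q$.

Let $q\in\mathcal D$ be a probability density, and let $p\in\mathcal D$ be any density with the same mean and covariance. Nonmatching affine images of $q$ are dense among all its affine images. Exactness and continuity therefore imply that $q$ minimizes $L(p,\cdot)$ over those images. Differentiating along translations gives $\int\nabla_xF(q,x)\,p(x)\,dx=0$.

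We now perturb $p$, as in classical elicitation arguments [15]. We can choose $p$ positive on any given closed ball. To do so, mix a small amount of a density positive there with an affine image of $q$ that restores the moments. We may then replace $p$ by $p+\varepsilon r$ for any $r\in K_2$ supported in that ball. Thus $\nabla_xF(q,\cdot)$ annihilates $K_2$, and $F(q,\cdot)$ is a polynomial of degree at most three.

The loss is bounded below over translations of $q$, so the cubic part vanishes. Consequently,

$$
F(q,x)=x^\top W(q)x+2a(q)^\top x+c(q),\qquad W(q)\succeq0,\qquad Wb+ma=0. \tag{B.2}
$$

A homogeneous polynomial identity that holds on probability densities holds on all of $\mathcal D$, because each test function is a difference of two nonnegative ones. So the equalities in (B.2) extend to $\mathcal D$. The coefficients are forms, since they are linear combinations of finitely many values $F(q,x_j)$. Translating $q$ translates $F(q,\cdot)$ and leaves $W$ unchanged. This proves (C1).

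Stationarity of $L(q,e^{tZ}q)$ at $t=0$ gives

$$
\langle D_ZH,M\rangle+m\,D_Zc=0, \tag{B.3}
$$

again on all of $\mathcal D$. This proves (C3). For (C2), apply $D_Y$ to (B.3) and subtract the same equation with $Y$ and $Z$ exchanged. The second-derivative terms cancel by (B.3) for the commutator $[Y,Z]$.

Finally, take a centered density $q$ with covariance $\Sigma$, and put $h(t)=\operatorname{tr}(W(q^{(t)})\Sigma)\ge0$. Then $L(q^{(s)},q^{(t)})=s^2h(t)+c(q^{(t)})$. Adding the exactness inequalities for the posteriors $q^{(s)}$ and $q^{(t)}$ gives

$$
(t^2-s^2)\big(h(t)-h(s)\big)<0\qquad(0<s<t).
$$

Thus $h(2^j)$ is bounded and strictly decreasing for $j\ge0$. If $W$ were tame, this sequence would be a finite combination of sequences $j^\alpha2^{lj}$ with integers $\alpha,l\ge0$. Every bounded combination of that kind is constant. So $W$ is not tame. ∎

If the loss were uniformly Lipschitz in $x$, then (B.2) would force $W=0$, which is tame. This proves part (b) of the theorem.

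For part (a), a regularizer with $P\le2n+1$ can be viewed as one with $P=2n+1$ that ignores some samples. The next lemma then contradicts Lemma B.5.

### B.4 Degree 2n+1 is not enough

**Lemma B.6.** *If forms $(a,W)$ of degree $2n+1$ on $\mathcal D$ satisfy (C1)–(C3), then $W$ is tame.*

*Proof.* The conditions are linear and are preserved by $(a,W)\mapsto(\frac12Ta,TW)$. By Lemma B.1, it suffices to show that the leading term of a nonzero $W$ along $K_2$ is tame.

Let $k$ be the order of $W$. The identity $ma=-Wb$ and (B.1) show that $a$ has no term of order below $k$. Taking lowest-order coefficients, we see that $(a_k,W_k)$ satisfies (C1)–(C3), with affine maps acting on both $M$ and $r\in K_2$. We drop the subscript $k$. We write $E_Z$ for the derivative along $e^{tZ}$ acting on $r$ alone.

**Step 1: Restriction to centered moments.** Put $\Omega(\Sigma;r)=W((1,0,\Sigma);r)$ for any symmetric $\Sigma$. For $m\ne0$, homogeneity and translation invariance give

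$$
W(M;r)=m^k\,\Omega\big(C/m-bb^\top/m^2;\ \tau r\big), \tag{B.4}
$$

where $\tau$ is translation by $-b/m$.

Differentiating $Wb+ma=0$ in $b$ at $m=0$, $b=0$ gives $W((0,0,C);r)=0$. Hence $\Omega$ has degree at most $k-1$ in $\Sigma$. In particular, $k\ge1$.

If $Z\Sigma+\Sigma Z^\top=0$, then (C2) gives $\operatorname{tr}[(E_Z\Omega)(Y\Sigma+\Sigma Y^\top)]=0$ for all $Y$. Thus

$$
Z\Sigma+\Sigma Z^\top=0\quad\Longrightarrow\quad(E_Z\Omega)(\Sigma;r)\,\Sigma=0. \tag{B.5}
$$

**Step 2: The coefficients of $W$ are shear-polynomial.** For $n=1$, all shears are translations, and (C1) and (O2) suffice. Let $n\ge2$. On the open set where $\det A>0$ and $\operatorname{rank}\Sigma\ge n-1$, consider

$$
\Psi(A,\Sigma)=\big(A^{-1}\Sigma A^{-\top},\ \Sigma,\ \det A\big).
$$

The kernel of its derivative consists of the vectors $(ZA,0)$ with

$$
Z\Sigma+\Sigma Z^\top=0,\qquad\operatorname{tr}Z=0. \tag{B.6}
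$$

This space always has dimension $\binom n2$. For nonsingular $\Sigma$, the product $Z\Sigma$ is an arbitrary antisymmetric matrix, and the trace condition is automatic. For $\Sigma=\Sigma'\oplus0$ of rank $n-1$, the upper-left block of $Z$ contributes $\binom{n-1}2$ dimensions, the upper-right column contributes $n-1$, and the last row vanishes.

So $\Psi$ has constant rank, and its kernels vary continuously. For nonsingular $\Sigma$, (B.5) shows that (B.6) implies $E_Z\Omega=0$. By continuity,

$$
E_Z\Omega(\Sigma;r)=0\quad\text{whenever (B.6) holds and }\operatorname{rank}\Sigma\ge n-1. \tag{B.7}
$$

For fixed $r$, the constant rank theorem now shows that $\Omega(\Sigma;Ar)$ is locally a smooth function of $\Psi(A,\Sigma)$.

Let $A_t=I+twv^\top$ with nonzero $v\perp w$. Choose $\Sigma_*$ of rank $n-1$ with $\Sigma_*v=0$, and work near $(I,\Sigma_*)$. Only the first component of $\Psi(A_t,\Sigma)$ depends on $t$, and it equals

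$$
\Sigma-t\,(wv^\top\Sigma+\Sigma vw^\top)+t^2(v^\top\Sigma v)\,ww^\top .
$$

Its first two $t$-derivatives are $O(\|\Sigma-\Sigma_*\|)$, and its higher ones vanish. The chain rule gives

$$
E_{wv^\top}^{2k}\Omega(\Sigma;r)=O(\|\Sigma-\Sigma_*\|^k).
$$

The left side is a polynomial in $\Sigma$ of degree below $k$, so it vanishes identically. Since $r$ is arbitrary, $\Omega(\Sigma;A_tr)$ is a polynomial in $t$ of degree below $2k$. Therefore

$$
t\mapsto\Omega(A_t\Sigma A_t^\top;A_tr)\ \text{ is a polynomial of degree below }4k. \tag{B.8}
$$

Every shear is a linear shear followed by a translation. By (B.4), translation invariance, and continuity at $m=0$, the same degree bound holds for $W(g_tM;g_tr)$. Now (O2) proves the claim.

If $k\ge n+1$, these coefficients have degree $2n+1-k\le n$, and Lemma B.3 and (O1) finish the proof. From here on, assume $k\le n$.

**Step 3: Singular covariances.** Let $u$ be an $n\times(n-1)$ matrix of rank $n-1$. Let $\nu=\nu(u)$ be its vector of signed maximal minors, so that $\nu^\top u=0$. For $n=1$, take $uu^\top=0$ and $\nu=1$.

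By (B.5), the symmetric matrix $E_{w\nu^\top}\Omega(uu^\top;r)$ is a multiple of $\nu\nu^\top$. It is linear in $w$, and by (B.7) it vanishes for $w\perp\nu$. Hence

$$
E_{w\nu^\top}\Omega(uu^\top;r)=(w^\top\nu)\,U(u;r)\,\nu\nu^\top \tag{B.9}
$$

for a scalar $U(u;r)$.

Taking $w=e_i$ and the $(i,i)$ entry shows that $\nu_i^3U$ is a polynomial in $u$ of degree at most $(n-1)+2(k-1)$. For $n\ge2$, the minors $\nu_1$ and $\nu_2$ are nonproportional irreducible polynomials. It follows that $U$ itself is a polynomial in $u$, of degree at most $2(k-n)$. Thus $U=0$ if $k<n$, and $U=U(r)$ is independent of $u$ if $k=n$. The latter statement is trivial for $n=1$.

**Step 4: $U=0$ also when $k=n$.** For $w\perp\nu$, the operator $E_{w\nu^\top}$ annihilates $\Omega(uu^\top;\cdot)$, and its commutator with $E_{\nu\nu^\top}$ is a multiple of itself. It therefore annihilates $E_{\nu\nu^\top}\Omega(uu^\top;\cdot)$, and hence $U$. As $u$ and $w$ vary, these matrices $w\nu^\top$ span the traceless matrices. So $E_ZU$ depends on $Z$ only through $\operatorname{tr}Z$.

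Now set

$$
Z=e_ne_n^\top,\qquad Y=I+Z,\qquad\Sigma_*=I-Z,\qquad M_\beta=(0,\beta e_n,\Sigma_*),\quad\beta\neq0 .
$$

At $M_\beta$, we have $D_YM=2M_\beta$ and $D_ZM=(0,\beta e_n,0)$. Conditions (C3) and (C2) give

$$
0=\langle D_ZH,D_YM\rangle=\langle D_YH,D_ZM\rangle=2\beta\,D_Ya_n,
$$

where $a_n$ now denotes the last entry of $a$. Since $a$ is homogeneous of degree $n$ in $M$, Euler's identity turns this into

$$
(E_Y+2n)\,a_n(M_\beta;\cdot)=0. \tag{B.10}
$$

Let $V(r)$ be the coefficient of $m$ in $W_{nn}((m,0,\Sigma_*);r)$. By Step 2, it is a shear-polynomial form of degree $n+1$ on $K_2$. Compare the coefficients of $m\beta$ in the identity $ma_n=-\beta W_{nn}$ at $(m,\beta e_n,\Sigma_*)$. This shows that $-V$ is the coefficient of $\beta$ in $a_n(M_\beta;\cdot)$. So (B.10) gives $(E_Y+2n)V=0$.

By homogeneity, $V$ is also the coefficient of $\lambda^{n-1}$ in $\Omega_{nn}(\lambda\Sigma_*;\cdot)$. Equation (B.9), with $u=\sqrt\lambda\,[e_1,\dots,e_{n-1}]$ and $w=e_n$, gives $E_Z\Omega_{nn}(\lambda\Sigma_*;\cdot)=\lambda^{n-1}U$. Therefore $E_ZV=U$.

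Since $Y$ and $Z$ commute, $(E_Y+2n)U=0$. As $\operatorname{tr}Y=n+1$, we obtain

$$
U(Ar)=(\det A)^{-\gamma}U(r)\quad\text{for }\det A>0,\qquad\gamma=\frac{2n}{n+1}\ge1 .
$$

Integrating $E_ZV=U$ along $\operatorname{diag}(1,\dots,1,t)$ gives

$$
V(Yr)-V(r)=U(r)\int_1^2t^{-\gamma-1}\,dt .
$$

Hence $U$, like $V$, is a shear-polynomial form of degree $n+1$, with a locally integrable kernel. Lemma B.4 gives $U=0$.

**Step 5: Tameness.** We now know that

$$
E_{wv^\top}\Omega(\Sigma;r)=0\quad\text{for all }w,r,\text{ if }\Sigma\succeq0\text{ has rank }n-1\text{ and }\Sigma v=0. \tag{B.11}
$$

Fix a coordinate $i$, and take such a $\Sigma$ whose kernel vector can be normalized so that $v_i=1$. For $t>0$, the stretch $\Lambda_t=I+(t-1)e_ie_i^\top$ factors as $\Lambda_t=G_tQ_t$, where

$$
G_t=I+(t-1)e_i(e_i-v)^\top,\qquad Q_t=I+(t-1)e_iv^\top=e^{(\log t)e_iv^\top}.
$$

Here $G_t$ is a shear with parameter $t-1$, and $Q_t\Sigma Q_t^\top=\Sigma$. The group $s\mapsto G_tQ_sG_t^{-1}$ is generated by $(G_te_i)(G_t^{-\top}v)^\top$. Applying (B.11) at $G_t\Sigma G_t^\top$ therefore gives

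$$
\Omega(\Lambda_t\Sigma\Lambda_t;\Lambda_tr)=\Omega(G_t\Sigma G_t^\top;G_tr).
$$

By (B.8), this is a polynomial in $t$ of degree below $4k$.

For general $\Sigma$, the $4k$-th $t$-derivative of the left side is a polynomial in $\Sigma$ of degree at most $k-1<n$. By what we just proved and continuity, it vanishes on all singular positive semidefinite matrices. Restrict it to $\Sigma=\sum_j\lambda_jo_jo_j^\top$, for any orthonormal basis $(o_j)$. The restriction is divisible by $\lambda_1\cdots\lambda_n$ and has degree below $n$, so it is zero.

Thus, for every $(\Sigma,r)$, the function $\Omega(\Lambda\Sigma\Lambda;\Lambda r)$ is a polynomial of bounded degree in each entry of a positive diagonal matrix $\Lambda$. It is then jointly polynomial in those entries. Take $\Lambda=tI$. By (B.4), continuity at $m=0$, and (O1), the leading term is tame. This proves Lemma B.6 and Theorem 3.2. ∎

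## C Proofs of Propositions 3.3 and 3.4

All expectations in this appendix are conditional on $y$.

**Proposition 3.3.** For the uniform probability measure on the unit sphere, $\int|u^\top d|^{4/3}du=c_N\|d\|_2^{4/3}$ with $c_N>0$. Take the distributional Hessian in $d$. Both sides have locally integrable Hessians, so for almost every $d$ and every $e$,

$$
\int(u^\top e)^2\,|u^\top d|^{-2/3}\,du=3c_N\,\rho_2 .
$$

For a Gaussian generator, $d$ and $e$ are independent. Put $s^2=u^\top\Sigma u$ and $s_0^2=u^\top\Sigma_0u$. Then $u^\top d\sim\mathcal N(0,2s^2)$, and Tonelli's theorem gives

$$
\mathbb E\rho_2=c_N'\int s^{-2/3}\Big((u^\top\delta)^2+s_0^2+\tfrac12s^2\Big)\,du
$$

for a finite constant $c_N'>0$.

The function $s_0^2s^{-2/3}+\frac12s^{4/3}$ has derivative $\frac23s^{-5/3}(s^2-s_0^2)$. Hence the integrand is minimized exactly when $u^\top\delta=0$ and $s=s_0$. It is continuous in $u$, so the integral is minimized exactly when these equalities hold for every $u$. That is the condition $\delta=0$ and $\Sigma=\Sigma_0$. ∎

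**Proposition 3.4.** The vector $d$ is independent of $(x,\hat x_3,\hat x_4)$, and

$$
\mathbb E\,dd^\top=\mathbb E\,d'd'^\top=2\Sigma,\qquad\mathbb E\,(x-\hat x_4)(x-\hat x_3)^\top=\Sigma_0+\delta\delta^\top .
$$

Therefore

$$
\mathbb E\rho_4=\operatorname{tr}\big[(\lambda I-\Sigma)(\Sigma_0+\delta\delta^\top)\big]+\tfrac12\|\Sigma\|_F^2 .
$$

Completing the square in $\Sigma$ gives the stated identity. If $\Sigma\prec\lambda I$, its first two terms are nonnegative, and they vanish together exactly at the matching laws. ∎
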